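# A Helly-Type Minimax Theorem for Regression with Set-Valued Outcome Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately one reported set can estimate the bounds of a conditional set-valued expectation in $\mathbb R^d$, when the error in each direction is judged by the regularity of the bound in that direction alone. The design is fixed and the errors are sub-Gaussian. Regularity is described by finitely many convex symmetric function classes that are closed under adding constants. The minimax accuracy over all set estimators is bounded above and below by a formula that involves only $d+1$ classes at a time and Minkowski averages with nonnegative weights. The bounds hold in finite samples, and their ratio tends to one as the error probability tends to zero. In the same limit, on any $d$ classes every estimator is matched by a single Minkowski average. This fails for $d+1$ classes. For regular designs, all attainable exponents of convergence over finite families of anisotropic Hölder classes of order at most two are found. They can depend on the dimension of the outcome.

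**Keywords:** Set-valued outcome data; random sets; support function; adaptive estimation; Helly's theorem.

## 1 Introduction

When an outcome is only known to lie in a random convex set $\boldsymbol Y\subset\mathbb R^d$, the possible values of its regression on $\boldsymbol x$ form the set $M(x)=\mathbf E[\boldsymbol Y|\boldsymbol x=x]$. A study reports an estimate of this set, and its readers extract the bounds they need. The sharp upper bound on the linear combination with coefficients $v$ is the support function $s(M(x),v)$.

These bounds need not be equally regular in $x$. A change in top-coding may affect the upper bound and leave the lower bound smooth. Different components of the outcome may depend on different regressors. Even a polygon whose vertices move smoothly has directions in which its support function has a kink. One would like each reported bound to be as accurate as its own regularity permits, whatever happens in the other directions.

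Li, Molchanov, Molinari and Peng (2021) estimate $M(x_0)$ by a Minkowski sum of the observations with local linear weights. They stress that the estimate must be non-empty, and they do not pursue bias correction because it can destroy this property. This raises a basic question: what does it cost to insist that the estimated bounds be the bounds of a set, and can any method improve on Minkowski averaging?

We answer this question for fixed designs and sub-Gaussian errors. Take convex symmetric function classes $\mathcal F_1,\dots,\mathcal F_J$, closed under adding constants, and targets $r_1,\dots,r_J$. We ask for a set whose error in direction $v$ is at most $r_j$, with probability $1-\alpha$, whenever the bound in direction $v$ belongs to $\mathcal F_j$. The estimator is told neither $v$ nor $j$, and its form is unrestricted.

Theorem 4.1 characterizes the achievable targets, up to a factor that tends to one as $\alpha\to0$. Take any $d+1$ of the classes, with repetitions allowed, and any probability weights on them, none exceeding $1/2$. The condition is that some Minkowski average with nonnegative weights meets their targets on average. When the condition holds, an explicit intersection of half-spaces meets all $J$ targets at once.

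For regular designs with $m$ regressors, the theorem has the following consequences under this direction-wise criterion.

- **Adaptation separates $d=1$ from $d\ge2$.** With one regressor, an interval estimator can adapt to unknown smoothness of order at most two. For $d\ge2$, an estimator with rate $n^{-2/5}$ for twice differentiable bounds has exponent at most $1/5$ for Lipschitz bounds, instead of $1/3$.
- **The outcome dimension enters the rate.** Suppose a bound has smoothness $\beta\le2$ and depends on $q$ unknown regressors. The best exponent is
$$
\frac{\beta}{2\beta+\min\{m,(d+1)q\}}.
$$
- **Bias correction cannot improve the rate.** The best exponent is $2/(4+m)$ even if the bound is a quadratic polynomial. For one equispaced regressor, the estimator of Li et al. (2021) also attains the best constant as $\alpha\to0$.

The direction-wise criterion matters. If all directions share a known regularity and the loss is integrated over directions, one can smooth each bound with signed weights and project the result onto the support functions. Our lower bound does not apply to that problem. It does apply under common regularity to non-empty estimators that are monotone with respect to inclusion (Theorem 4.3).

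**Related literature.** Beresteanu and Molinari (2008) brought Minkowski averages into the analysis of partial identification. Aswani (2019) and Li et al. (2021) study kernel versions. Kurisu, Okamoto and Otsu (2025) treat global Fréchet regression for random sets by projection. These papers analyze particular estimators, whereas we compare all estimators. Stoye (2020) constructs never-empty confidence intervals for scalar parameters.

The closest results concern one linear functional of a real-valued signal. Donoho (1994) shows that affine estimators are nearly minimax on a convex class. Cai and Low (2005) describe adaptation through a modulus of continuity between pairs of classes. Juditsky and Nemirovski (2020) combine pairwise affine estimators by minima and maxima. We borrow the convex duality of these papers, and our estimator is a set-valued relative of their constructions and of the method of Lepski (1990). The new elements are that pairs become weighted $(d+1)$-tuples and that nonnegative weights are forced. Asking one estimate to serve many functionals follows Bickel and Ritov (2003).

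Positivity has been studied as a constraint on linear methods, by Vitale (1979) for set-valued approximation and by Hall and Müller (2003) for regression. The exponent $2/(4+m)$ also appears in tests of conditional moment inequalities (Armstrong, 2014), through a tangency like that in Remark 4.5. Our main lower bound assumes neither linearity nor order preservation.

**Structure of the paper.** Section 2 defines the model and the criterion. Section 3 constructs the estimator, and Section 4 establishes its optimality. Section 5 derives rates of convergence, and Section 6 concludes. Proofs are in Appendix A, and the standard facts they use are in Appendix B.

## 2 Notation and preliminaries

Boldface letters denote random objects. We write $\|\cdot\|$ for the Euclidean norm, $B$ for the unit ball and $\mathbb S^{d-1}$ for the unit sphere, and we put $t^\pm=\max(\pm t,0)$. A convex body is a non-empty compact convex set. The support function of a compact set is $s(A,v)=\sup_{a\in A}v^\top a$, with $s(\emptyset,v)=-\infty$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

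The design points $x_1,\dots,x_n$ and the point of interest $x_0$ are fixed elements of a set $I\subset\mathbb R^m$. For a random design, all statements are conditional on it. A *model* consists of a function $M$ from $I$ to the convex bodies in $\mathbb R^d$ and a distribution of the sample that satisfies the following condition. We call $s_v(x)=s(M(x),v)$ the *bound in direction $v$*.

**Assumption A** (Observed responses). *The random convex bodies $\boldsymbol Y_1,\dots,\boldsymbol Y_n$ are independent. For a given $\sigma>0$, the errors $\varepsilon_i(v)=s(\boldsymbol Y_i,v)-s_v(x_i)$ satisfy $\mathbf E e^{t\varepsilon_i(v)}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$ and $v\in\mathbb S^{d-1}$.*

The errors are then centered, so $M(x_i)$ is the selection expectation of $\boldsymbol Y_i$. A *translation model* has $\boldsymbol Y_i=M(x_i)+\boldsymbol\xi_i$, where the $\boldsymbol\xi_i$ have independent $N(0,\sigma^2)$ coordinates.

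**Assumption B** (Function classes). *Each of $\mathcal F_1,\dots,\mathcal F_J$ is a non-empty convex set of real functions on $I$, closed under $f\mapsto-f$ and under adding constants. Moreover, $\sup_{f\in\mathcal F_j}|f(x_i)-f(x_0)|<\infty$ for all $i,j$.*

The classes need not be nested. Assumptions A and B are in force throughout.

An *estimator* $\hat{\boldsymbol M}$ is any measurable map from samples to compact subsets of $\mathbb R^d$. It may take the empty value, which has infinite error. It is *monotone* if it is never empty and if enlarging the observed sets can only enlarge it. For example, the closed convex hull of the values of a continuous point estimator over all selections of the data is monotone.

Fix $\alpha\in(0,1/(d+1))$. The *accuracy* $R_j(\hat{\boldsymbol M})$ is the smallest $\rho\in[0,\infty]$ such that
$$
\mathbf P\big(|s(\hat{\boldsymbol M},v)-s_v(x_0)|>\rho\big)\le\alpha
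\quad\text{for every model and every } v\in\mathbb S^{d-1}\text{ with }s_v\in\mathcal F_j. \tag{1}
$$
For targets $r=(r_1,\dots,r_J)\in(0,\infty)^J$, put
$$
\mathcal R(r)=\inf_{\hat{\boldsymbol M}}\max_j \frac{R_j(\hat{\boldsymbol M})}{r_j}.
$$
As $r$ varies, this describes every trade-off between the classes.

Let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$. A *Minkowski average* is a set $\bar{\boldsymbol Y}_\ell=\sum_i\ell_i\boldsymbol Y_i$ with nonrandom $\ell\in\Delta_n$. Its support function is $\sum_i\ell_is(\boldsymbol Y_i,v)$. Define its maximal bias and, for $\tau>0$, its error bound by
$$
b_j(\ell)=\sup_{f\in\mathcal F_j}\sum_{i=1}^n\ell_i\big(f(x_i)-f(x_0)\big),
\qquad e_j(\ell,\tau)=b_j(\ell)+\tau\|\ell\|.
$$
Both are nonnegative, continuous and convex in $\ell$. The sub-Gaussian tail bound gives
$$
R_j(\bar{\boldsymbol Y}_\ell)\le e_j(\ell,\tau_0),\qquad \tau_0=\sigma\sqrt{2\log(2/\alpha)}. \tag{2}
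$$
We also use repeatedly that
$$
e_j(\ell,\tau)\le e_j(\ell,\tau')\le(\tau'/\tau)\,e_j(\ell,\tau),\qquad 0<\tau\le\tau'. \tag{3}
$$

## 3 Combining Minkowski averages

Let
$$
\Lambda_d=\Big\{\lambda\in[0,1/2]^{d+1}:\ \sum_{k=0}^d\lambda_k=1\Big\}.
$$
By the triangle inequality, a probability vector belongs to $\Lambda_d$ whenever $\sum_k\lambda_kv_k=0$ for some unit vectors $v_0,\dots,v_d$. The central quantity of the paper is
$$
\kappa_d(r,\tau)=\max_{j_0,\dots,j_d}\ \max_{\lambda\in\Lambda_d}\ \min_{\ell\in\Delta_n}
\frac{\sum_{k=0}^d\lambda_k\,e_{j_k}(\ell,\tau)}{\sum_{k=0}^d\lambda_k\,r_{j_k}}. \tag{4}
$$
Here and below, tuples $(j_0,\dots,j_d)$ range over $\{1,\dots,J\}^{d+1}$, so indices may repeat.

Given a finite set $\mathcal L\subset\Delta_n$, numbers $\rho_1,\dots,\rho_J$ and $\tau>0$, we propose the estimator
$$
\begin{aligned}
\hat{\boldsymbol M}^*&=\big\{p\in\mathbb R^d:\ v^\top p\le \boldsymbol H(v)\text{ for all }v\in\mathbb S^{d-1}\big\},\\
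\boldsymbol H(v)&=\min_j\max_{\ell\in\mathcal L}\big[s(\bar{\boldsymbol Y}_\ell,v)-e_j(\ell,\tau)+\rho_j\big].
\end{aligned} \tag{5}
$$
If $s_v\in\mathcal F_j$, each $s(\bar{\boldsymbol Y}_\ell,v)-e_j(\ell,\tau)$ is a lower confidence limit for $s_v(x_0)$. Thus (5) is the largest set that exceeds the best of these limits by at most $\rho_j$, for every $v$ and $j$. The difficulty is that constraints in other directions could cut this set too deeply, or make it empty.

Call $(\mathcal L,\rho,\tau)$ *feasible* if, for every tuple and every $\lambda\in\Lambda_d$, some $\ell\in\mathcal L$ satisfies
$$
\sum_{k=0}^d\lambda_k\big(\rho_{j_k}-e_{j_k}(\ell,\tau)\big)\ge0. \tag{6}
$$

**Proposition 3.1.** *If $(\mathcal L,\rho,\tau)$ is feasible, then $\hat{\boldsymbol M}^*$ is a convex body for every sample and is a monotone estimator. Whenever $s_v\in\mathcal F_j$,*
$$
|s(\hat{\boldsymbol M}^*,v)-s_v(x_0)|\le\rho_j+\boldsymbol D(v),\qquad
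\boldsymbol D(v)=\max_{\ell\in\mathcal L}\Big(\Big|\sum_i\ell_i\varepsilon_i(v)\Big|-\tau\|\ell\|\Big)^+. \tag{7}
$$

*Proof.* See Appendix A. □

The number of averages needed does not depend on $n$.

**Proposition 3.2.** *Let $\eta>0$ and $N=\big(J\lceil(d+1)/\eta\rceil\big)^{d+1}$. For all $r$ and $\tau$, there is a set $\mathcal L$ of at most $N$ weight vectors such that $(\mathcal L,\rho,\tau)$ is feasible with $\rho_j=(1+\eta)\kappa_d(r,\tau)\,r_j$.*

*Proof.* See Appendix A. □

## 4 Minimax properties of set-valued estimators

With $\eta$ and $N$ as in Proposition 3.2, put
$$
\tau_-=\sigma\big(z_\alpha-z_{1/(d+1)}\big),\qquad \tau_+=\sigma\sqrt{2\log(2N/\alpha)}.
$$

**Theorem 4.1.** *Under Assumptions A and B, for every design, every $d\ge1$, every $\alpha\in(0,1/(d+1))$ and all targets $r$,*
$$
\kappa_d(r,\tau_-)\ \le\ \mathcal R(r)\ \le\ (1+\eta)\,\kappa_d(r,\tau_+)\ \le\ (1+\eta)\frac{\tau_+}{\tau_-}\,\kappa_d(r,\tau_-). \tag{8}
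$$
*The upper bound is achieved by an estimator of the form (5).*

*Proof.* See Appendix A. □

For fixed $d$, let $\alpha\to0$ with $\log J=o(\log(1/\alpha))$, and take $\eta=1/\log(1/\alpha)$. The ratio of the two ends of (8) then tends to one, uniformly in the sample size, the design, the classes and the targets.

**Corollary 4.2.** *Let $\hat{\boldsymbol M}$ be any estimator.*

*(i) For any set $S$ of at most $d$ indices, there is one $\ell\in\Delta_n$ with $R_j(\bar{\boldsymbol Y}_\ell)\le(\tau_0/\tau_-)R_j(\hat{\boldsymbol M})$ for all $j\in S$.*

*(ii) There is a monotone estimator whose accuracy on $\mathcal F_j$ is at most $(1+\eta)(\tau_+/\tau_-)R_j(\hat{\boldsymbol M})$ for all $j$.*

*Proof.* See Appendix A. □

Since $\tau_0/\tau_-\to1$ as $\alpha\to0$, data-driven bandwidths, signed weights and projections bring no gain on $d$ classes in this limit. Corollary 5.5 shows that the number $d$ is exact.

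The lower bound persists in much smaller families of models.

**Theorem 4.3.** *The inequalities (8) remain true under any one of the following changes.*

*(i) Condition (1) is required only for translation models in which $M(x)$ is a ball whose center and radius are $C^\infty$ functions of $(f_0(x),\dots,f_d(x))$, for some $f_0,\dots,f_d\in\bigcup_j\mathcal F_j$.*

*(ii) We have $d\ge2$, and (1) is required only for translation models in which every $M(x)$ contains a ball of a prescribed radius.*

*(iii) Only monotone estimators are allowed, and (1) is required only for models with $s_u\in\mathcal F_j$ for all $u\in\mathbb S^{d-1}$.*

*Proof.* See Appendix A. □

By part (ii), for $d\ge2$ the obstruction remains when the sets are far from degenerate. It then comes from the convexity of the support function.

Up to constants, the weights $\lambda$ can be removed from (4). Order each tuple so that $r_{j_0}\le\dots\le r_{j_d}$. Relax its smallest target to the second smallest by setting $\tilde r_k=\max(r_{j_k},r_{j_1})$, and define
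$$
\tilde\kappa_d(r,\tau)=\max_{j_0,\dots,j_d}\ \min_{\ell\in\Delta_n}\ \max_k\frac{e_{j_k}(\ell,\tau)}{\tilde r_k}.
$$

**Proposition 4.4.** *For all $r$ and $\tau$, $\ \tilde\kappa_d(r,\tau)/(d+1)\le\kappa_d(r,\tau)\le2\tilde\kappa_d(r,\tau)$.*

*Proof.* See Appendix A. □

*Remark 4.5.* The simplest instance of the lower bound has $d=m=1$, an equispaced design and $x_0=0$. With $g(x)=x^2-h^2$, compare the responses $[-g^-(x),g(x)]$ and $[0,g^+(x)]$. They differ by a translation by $g^-$, which cannot be detected reliably when $nh^5$ is small. The first has a quadratic upper bound, equal to $-h^2$ at the origin. The second has lower bound zero. No interval is within less than $h^2/2$ of both values. In dimension $d$, the two conflicting endpoints are replaced by $d+1$ half-spaces with no common point.

*Remark 4.6.* If all $\boldsymbol Y_i$ lie in $TB$ for a known $T$, the guarantee can be made simultaneous in $v$. The map $v\mapsto\sum_i\ell_i\varepsilon_i(v)$ is $2T$-Lipschitz, $\|\ell\|\ge n^{-1/2}$, and the sphere has an $n^{-1/2}$-net of at most $(3\sqrt n)^d$ points. Take
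$$
\tau=2T+\sigma\sqrt{2\log\big(2N(3\sqrt n)^d/\alpha\big)}.
$$
A union bound then shows that $\boldsymbol D\equiv0$ with probability at least $1-\alpha$. If every bound belongs to one of the classes, $\hat{\boldsymbol M}^*+(\max_j\rho_j)B$ therefore covers $M(x_0)$ with at least that probability.

## 5 Rates of convergence

In this section $I=[-1,1]^m$ and $x_0=0$. The classes and $d,m,\sigma$ are fixed, and $n\to\infty$.

**Assumption C** (Design points). *There are $c_1,c_2,c_3>0$ such that the following holds for large $n$. Every box $\prod_t[-h_t,h_t]\subset I$ with $n\prod_th_t\ge c_1\log n$ contains at most $c_2n\prod_th_t$ design points, and it contains at least $c_3n\prod_th_t$ of them in each open orthant.*

This holds almost surely for i.i.d. points whose density on $I$ is bounded away from zero and infinity. To see this, apply Chernoff's inequality to the $O(\log^mn)$ relevant boxes with dyadic sides, and use the Borel–Cantelli lemma.

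Let $\gamma\in(\{0\}\cup[1/2,\infty))^m$. We read $1/\gamma_t$ as the smoothness in coordinate $t$, and $\gamma_t=0$ means that this coordinate is irrelevant. The class $\mathcal H(\gamma)$ consists of all $f$ such that, for every $x\in I$,
$$
|f(y)-f(x)-w^\top(y-x)|\le\sum_{t:\gamma_t>0}|y_t-x_t|^{1/\gamma_t},\qquad y\in I,
$$
for some $w=w(x)\in[-1,1]^m$ with $w_t=0$ unless $1/2\le\gamma_t<1$.

**Assumption D** (Hölder classes). *For each $j$ there is a vector $\gamma_j$ such that $\mathcal F_j\subset\mathcal H(\gamma_j)$ and $\mathcal F_j$ contains $x\mapsto\frac12|x_t|^{1/\gamma_{jt}}$ for every coordinate $t$ with $\gamma_{jt}>0$.*

Assumptions B and D hold for $\mathcal H(\gamma)$ itself and for its additive members. They also hold for the polynomials of degree at most two in $\mathcal H(1/2,\dots,1/2)$.

Let $\mathrm{MSE}_j$ be the supremum of $\mathbf E(s(\hat{\boldsymbol M},v)-s_v(x_0))^2$ over the models and directions in (1). Call $a\in(0,\infty)^J$ *attainable* if some sequence of estimators has $\mathrm{MSE}_j\le n^{-2a_j+o(1)}$ for all $j$. Define
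$$
V_d(a)=\max\Big\{2a_{j_1}+\sum_{t=1}^m\max_{0\le k\le d}\big[\min(a_{j_k},a_{j_1})\,\gamma_{j_kt}\big]\Big\}, \tag{9}
$$
where the outer maximum is over tuples with $a_{j_0}\ge\dots\ge a_{j_d}$.

**Theorem 5.1.** *Under Assumptions A–D, the vector $a$ is attainable if and only if $V_d(a)\le1$. In that case an estimator of the form (5) has $\mathrm{MSE}_j=O\big((\log n/n)^{2a_j}\big)$ for all $j$. Otherwise there is $\delta>0$ such that, for large $n$, every estimator has $\max_jn^{2a_j}\mathrm{MSE}_j\ge n^\delta$.*

*Proof.* See Appendix A. □

The next four corollaries hold under Assumptions A–D and are proved in Appendix A.

**Corollary 5.2** (One class). *For $J=1$, the largest attainable exponent is $1/(2+\sum_t\gamma_{1t})$. It equals $2/(4+m)$ for quadratic polynomials, and $\beta/(2\beta+m)$ for additive functions of smoothness $\beta\le2$.*

Thus neither the parametric rate nor the dimension reduction of Stone (1985) for additive models is available.

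**Corollary 5.3** (Unknown smoothness). *Let $m=1$ and $\gamma_j=1/\beta_j$, where $2\ge\beta_1>\dots>\beta_J>0$. Let $a_1\ge\dots\ge a_J>0$.*

*(i) For $d=1$, $a$ is attainable if and only if $a_j\le\beta_j/(2\beta_j+1)$ for all $j$.*

*(ii) For $d\ge2$, $a$ is attainable if and only if $2a_1+\max_ja_j/\beta_j\le1$.*

The exponents in (ii) are those achieved with the single deterministic bandwidth $n^{2a_1-1}$.

**Corollary 5.4** (Unknown regressors). *Let $1\le q\le m$ and $0<\beta\le2$. Take one class for each set of $q$ coordinates, with $\gamma_{jt}=1/\beta$ on that set and $\gamma_{jt}=0$ off it. The largest exponent attainable on all these classes together is $\beta/\big(2\beta+\min\{m,(d+1)q\}\big)$.*

**Corollary 5.5** (Every dimension is different). *For each $d\ge1$ there are $d+1$ nested classes on $[-1,1]^d$ and exponents that are attainable for outcomes in $\mathbb R^d$ but not in $\mathbb R^{d+1}$. No sequence of Minkowski averages attains them.*

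Finally, Theorem 4.1 identifies the best constant in the smoothness setting of Li et al. (2021).

**Theorem 5.6.** *Let $m=J=1$ and $x_i=-1+(2i-1)/n$. Under Assumptions A and B, suppose that for some $L>0$ the class $\mathcal F_1$ contains $Lx^2/2$ and consists of functions with $|f''|\le L$. Let $\alpha=\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$. Then, for every $d$,*
$$
\inf_{\hat{\boldsymbol M}}R_1(\hat{\boldsymbol M})=(1+o(1))\frac{Lh_n^2}{2},\qquad
h_n=\Big(\frac{15\sigma^2\log(1/\alpha_n)}{L^2n}\Big)^{1/5}.
$$
*The local linear set-valued estimator with the Epanechnikov kernel and bandwidth $h_n$ attains this value asymptotically.*

*Proof.* See Appendix A. □

The optimality of this kernel among linear smoothers of real-valued data is classical (Fan, 1993). Here the comparison is with all set estimators, and it holds even if $\mathcal F_1$ contains only quadratic polynomials.

## 6 Conclusions

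Under Assumptions A and B, the direction-wise accuracy available to a set estimator is governed by Minkowski averages tested on $d+1$ classes at a time. As the error probability tends to zero, one average is enough for any $d$ classes, and the estimator (5) is optimal for any finite family. The dependence on $d$ changes the rates of convergence. We have not determined the exact minimax constant at a fixed error probability, nor treated asymmetric classes such as monotone functions.

## A Proofs of Main Results

*Proof of Proposition 3.1.* Fix a sample, a unit vector $u$ and an index $j$, and drop $\tau$ from the notation. Put
$$
G=\min_{\ell\in\mathcal L}\big[s(\bar{\boldsymbol Y}_\ell,u)+e_j(\ell)-\rho_j\big].
$$
We claim that the half-spaces in (5) and the extra half-space $\{p:(-u)^\top p\le-G\}$ have a common point.

Suppose not. The half-spaces with coordinate normals cut out a compact set, so some finite subfamily already has no common point. By (F1), there are members $\{p:v_k^\top p\le t_k\}$, $k=0,\dots,d$, and a probability vector $\lambda$ with
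$$
\sum_k\lambda_kv_k=0,\qquad\sum_k\lambda_kt_k<0. \tag{10}
$$
The $v_k$ are unit vectors, so $\lambda\in\Lambda_d$. If the $k$th half-space comes from (5), let $j_k$ attain the minimum in $\boldsymbol H(v_k)$. If it is the extra one, let $j_k=j$.

Choose $\ell\in\mathcal L$ satisfying (6), and a point $y\in\bar{\boldsymbol Y}_\ell$ with $u^\top y=s(\bar{\boldsymbol Y}_\ell,u)$. For both kinds of half-space,
$$
t_k\ge v_k^\top y+\rho_{j_k}-e_{j_k}(\ell).
$$
Averaging with weights $\lambda_k$ gives $\sum_k\lambda_kt_k\ge0$, contrary to (10). This proves the claim.

Hence $\hat{\boldsymbol M}^*$ is a convex body, and
$$
\min_{\ell\in\mathcal L}\big[s(\bar{\boldsymbol Y}_\ell,u)+e_j(\ell)\big]-\rho_j
\le s(\hat{\boldsymbol M}^*,u)\le
\max_{\ell\in\mathcal L}\big[s(\bar{\boldsymbol Y}_\ell,u)-e_j(\ell)\big]+\rho_j.
$$
If $s_u\in\mathcal F_j$, the symmetry of $\mathcal F_j$ gives $|s(\bar{\boldsymbol Y}_\ell,u)-s_u(x_0)|\le e_j(\ell)+\boldsymbol D(u)$ for all $\ell\in\mathcal L$. This yields (7).

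The weights are nonnegative, so $\boldsymbol H$ increases with the observed sets, and the estimator is monotone. Also, $\boldsymbol H$ is jointly continuous in $v$ and the sample. The estimator is therefore locally bounded with closed graph, and hence measurable. □

*Proof of Proposition 3.2.* Write $\kappa=\kappa_d(r,\tau)$ and fix a tuple. Let $U$ be the intersection of the cone generated by $\Lambda_d$ with the hyperplane $\sum_k\mu_kr_{j_k}=1$. This is a compact convex subset of $[0,\infty)^{d+1}$. By (4), for each $\mu\in U$ there is $\ell^\mu\in\Delta_n$ with $\sum_k\mu_ke_{j_k}(\ell^\mu,\tau)\le\kappa$.

Let $u_k=\max_{\mu\in U}\mu_k$. Let $\bar\mu\in U$ be the average of $d+1$ points at which these maxima are attained, so that $u_k\le(d+1)\bar\mu_k$. Split $\prod_k[0,u_k]$ into boxes by cutting each side into $\lceil(d+1)/\eta\rceil$ equal parts. In every box that meets $U$, pick $\nu\in U$, set $\nu'=(\nu+\eta\bar\mu)/(1+\eta)\in U$, and put $\ell^{\nu'}$ in $\mathcal L$.

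Any $\mu\in U$ in that box satisfies $\mu_k\le\nu_k+\eta\bar\mu_k=(1+\eta)\nu'_k$ for all $k$. Therefore
$$
\sum_k\mu_ke_{j_k}(\ell^{\nu'},\tau)\le(1+\eta)\kappa=\sum_k\mu_k\rho_{j_k},
$$
which is (6) after rescaling. Doing this for all $J^{d+1}$ tuples uses at most $N$ vectors. □

The lower bound needs two lemmas.

**Lemma A.1.** *Let $\lambda\in\Lambda_d$. If $d\ge2$, assume that $1/2>\lambda_0>\dots>\lambda_d>0$. Then there are unit vectors $v_0,\dots,v_d\in\mathbb R^d$ such that $\sum_k\lambda_kv_k=0$ and $v_1,\dots,v_d$ are linearly independent.*

*Proof.* For $d=1$ we have $\lambda=(1/2,1/2)$, and we take $v_0=-v_1$. For $d\ge2$, consider $\sum_{k,l=1}^d\lambda_k\lambda_lG_{kl}$ on the convex set of positive definite matrices $G$ with unit diagonal. By approaching matrices of rank one, this function comes arbitrarily close to each of
$$
(1-\lambda_0)^2>\lambda_0^2\qquad\text{and}\qquad(\lambda_1-\lambda_2+\lambda_3-\cdots)^2\le\lambda_1^2<\lambda_0^2.
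$$
It therefore equals $\lambda_0^2$ at some $G$. Take $v_1,\dots,v_d$ with Gram matrix $G$, and put $v_0=-\lambda_0^{-1}\sum_{k\ge1}\lambda_kv_k$. □

**Lemma A.2.** *Let $\lambda\in\Lambda_d$, $\tau>0$ and $\theta<\min_{\ell\in\Delta_n}\sum_k\lambda_ke_{j_k}(\ell,\tau)$. Then there are $f_k\in\mathcal F_{j_k}$ such that $g=\sum_k\lambda_kf_k$ satisfies*
$$
g(x_0)=-\theta,\qquad\sum_{i=1}^ng^-(x_i)^2<\tau^2.
$$

*Proof.* Consider the vectors $\big(g(x_i)-g(x_0)+w_i\big)_{i=1}^n$ with $g\in\sum_k\lambda_k\mathcal F_{j_k}$ and $\|w\|<\tau$. They form a convex set $C$.

Suppose that $C$ misses $(\theta,\infty)^n$. Separation gives $\ell\ne0$ such that the supremum of $\ell^\top y$ over $C$ is at most its infimum over $(\theta,\infty)^n$. This infimum is finite, so $\ell\ge0$, and we may normalize $\ell$ to lie in $\Delta_n$. The inequality then reads $\sum_k\lambda_ke_{j_k}(\ell,\tau)\le\theta$, a contradiction.

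So $C$ meets $(\theta,\infty)^n$. Add a common constant to the corresponding $f_k$ to make $g(x_0)=-\theta$. Then $g(x_i)+w_i>0$, and hence $g^-(x_i)\le|w_i|$ for $i=1,\dots,n$. □

*Proof of Theorem 4.1.* The last inequality in (8) follows from (3).

*Upper bound.* Apply Propositions 3.1 and 3.2 with $\tau=\tau_+$. Since $\|\ell\|\le1$, Assumption A and a union bound give
$$
\mathbf P(\boldsymbol D(v)>t)\le2Ne^{-(\tau_++t)^2/(2\sigma^2)}\le\alpha e^{-t^2/(2\sigma^2)},\qquad t\ge0. \tag{11}
$$
Taking $t=0$ shows that $R_j(\hat{\boldsymbol M}^*)\le(1+\eta)\kappa_d(r,\tau_+)r_j$.

*Lower bound.* Suppose that an estimator has accuracies $R_j<\kappa_d(r,\tau_-)r_j$ for all $j$. Then there are a tuple, $\lambda\in\Lambda_d$ and $\theta$ such that
$$
\sum_k\lambda_kR_{j_k}<\theta<\min_{\ell\in\Delta_n}\sum_k\lambda_ke_{j_k}(\ell,\tau_-). \tag{12}
$$
Both ends are continuous in $\lambda$. For $d\ge2$ we may therefore perturb $\lambda$ and relabel so that Lemma A.1 applies. Take $v_k$ from that lemma, and $f_k$ and $g$ from Lemma A.2.

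For small $\delta>0$, the function $\phi=\big(\sqrt{g^2+\delta}-g\big)/2$ satisfies
$$
g+\phi>0,\qquad\sum_{i=1}^n\phi(x_i)^2<\tau_-^2. \tag{13}
$$
Let $\omega_0=\dots=\omega_d=1$. These signs are introduced for use in the proof of Theorem 4.3. For non-empty compact $A$, put
$$
W(A)=\sum_k\lambda_k\omega_k\,s(A,\omega_kv_k).
$$
With $K(x)=(g(x)+\phi(x))B$, we have
$$
W(A)\ge0\ \text{ for all such }A,\qquad W(K(x))=g(x)+\phi(x). \tag{14}
$$
The first property holds because $W(A)\ge\sum_k\lambda_kv_k^\top y=0$ for any $y\in A$. The rest of the argument uses $\omega$ and $K$ only through (14).

Define $c(x)\in\mathbb R^d$ by
$$
v_k^\top c(x)=f_k(x)+\phi(x)-\omega_ks(K(x),\omega_kv_k),\qquad k=0,\dots,d.
$$
The equations with $k\ge1$ determine $c(x)$. The equation with $k=0$ then holds too, because the $\lambda$-weighted sums of both sides vanish. Put
$$
M_k(x)=K(x)+c(x)-\phi(x)v_k.
$$
Then $s(M_k(x),\omega_kv_k)=\omega_kf_k(x)$, and this function belongs to $\mathcal F_{j_k}$. Let $\mathbf P_k$ be the translation model with response $M_k$. By (1), the event
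$$
E_k=\big\{|s(\hat{\boldsymbol M},\omega_kv_k)-\omega_kf_k(x_0)|>R_{j_k}\big\}
$$
has $\mathbf P_k(E_k)\le\alpha$.

The events $E_0,\dots,E_d$ cover the sample space. Indeed, outside their union $\hat{\boldsymbol M}$ would be non-empty, and (12) and (14) would give
$$
0\le W(\hat{\boldsymbol M})\le g(x_0)+\sum_k\lambda_kR_{j_k}<0.
$$
Let $\mathbf Q$ be the translation model with response $K+c$. Then $\mathbf Q(E_k)\ge1/(d+1)$ for some $k$.

Under both $\mathbf Q$ and $\mathbf P_k$, the sample consists of the same sets $K(x_i)$, translated by Gaussian vectors. By (13), the two mean vectors in $\mathbb R^{nd}$ are at distance less than $\tau_-$. Hence (F2) gives
$$
\mathbf P_k(E_k)>\Phi\big(-z_{1/(d+1)}-\tau_-/\sigma\big)=\alpha,
$$
a contradiction. □

*Proof of Corollary 4.2.* Discard the classes with infinite accuracy, for which there is nothing to prove, and put $r_j=R_j(\hat{\boldsymbol M})$. These numbers are positive, by Theorem 4.1 applied to each class alone. The same theorem gives $\kappa_d(r,\tau_-)\le1$, and its upper bound then proves (ii).

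For (i), let $\mu$ be a probability vector on $S$. Split its largest entry into two equal parts and pad with zeros. The result lies in $\Lambda_d$, so
$$
\min_{\ell\in\Delta_n}\sum_{j\in S}\mu_j\big(e_j(\ell,\tau_-)-r_j\big)\le0.
$$
By (F3), a single $\ell$ satisfies $e_j(\ell,\tau_-)\le r_j$ for all $j\in S$. Now apply (2) and (3). □

*Proof of Theorem 4.3.* The upper bound is unaffected, since the family of models shrinks and $\hat{\boldsymbol M}^*$ is monotone. For the lower bound we use the notation of the proof of Theorem 4.1.

(i) The set $M_k(x)$ is a ball with radius $g+\phi$ and center $c-\phi v_k$. Here $c$ is linear in $(f_0,\dots,f_d)$, and $\phi$ is a $C^\infty$ function of $g$.

(ii) Take $\omega_0=-1$ and $\omega_k=1$ for $k\ge1$. Since $-\lambda_0v_0=\sum_{k\ge1}\lambda_kv_k$, sublinearity of support functions gives $W\ge0$. For a prescribed radius $T$, the parallelepiped
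$$
K_0=\{p:\ -2T\le v_k^\top p\le0,\ k=1,\dots,d\}
$$
contains a ball of radius $T$. Its support function vanishes at $-v_0,v_1,\dots,v_d$, so $W(K_0)=0$. Also, $W(B)=1-2\lambda_0>0$. Thus
$$
K(x)=K_0+\frac{g(x)+\phi(x)}{1-2\lambda_0}\,B
$$
satisfies (14), and the same proof applies.

(iii) Keep $\omega_k=1$. A monotone estimator is never empty, so the one-sided events $E_k^+=\{s(\hat{\boldsymbol M},v_k)>f_k(x_0)+R_{j_k}\}$ already cover the sample space. As before, $\mathbf P_k(E_k^+)>\alpha$ for some $k$. Put
$$
\tilde M_k(x)=f_k(x)v_k+\{p:\ \|p\|\le T,\ v_k^\top p\le0\}.
$$
For large $T$, we have $M_k(x_i)\subset\tilde M_k(x_i)$ for all $i$. The bound of $\tilde M_k$ in direction $u$ is $(u^\top v_k)f_k$ plus a constant, so it lies in $\mathcal F_{j_k}$ for every unit $u$. In direction $v_k$ it equals $f_k$.

Use the same Gaussian translations for $M_k$ and $\tilde M_k$. By monotonicity, $E_k^+$ has probability greater than $\alpha$ under $\tilde M_k$ as well. This contradicts the restricted version of (1). □

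*Proof of Proposition 4.4.* For $\lambda\in\Lambda_d$ we have $\lambda_0\le\sum_{k\ge1}\lambda_k$. For an ordered tuple this gives
$$
\sum_k\lambda_k\tilde r_k=\lambda_0r_{j_1}+\sum_{k\ge1}\lambda_kr_{j_k}\le2\sum_k\lambda_kr_{j_k},
$$
so $\kappa_d\le2\tilde\kappa_d$.

Conversely, take $\lambda_k$ proportional to $1/\tilde r_k$. Its two largest entries are equal, so $\lambda\in\Lambda_d$. Hence some $\ell$ satisfies
$$
\sum_k\frac{e_{j_k}(\ell,\tau)}{\tilde r_k}\le\kappa_d\sum_k\frac{r_{j_k}}{\tilde r_k}\le(d+1)\kappa_d.
$$
Each summand on the left is nonnegative, so $\tilde\kappa_d\le(d+1)\kappa_d$. □

*Proof of Theorem 5.1.* For an ordered tuple, write
$$
a^*=a_{j_1},\qquad\tilde a_k=\min(a_{j_k},a^*),\qquad p_t=\max_k\tilde a_k\gamma_{j_kt},\qquad V=2a^*+\sum_tp_t.
$$

*Sufficiency.* Suppose that $V_d(a)\le1$. Put $\psi=\log n/n$ and $r_j=\psi^{a_j}$. Fix a tuple and consider the box with $h_t=\psi^{p_t}$. We have $n\prod_th_t\ge\psi^{-2a^*}\log n$, so Assumption C applies for large $n$.

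Take the centroid of the design points in each of the $2^m$ open orthants of this box. No linear functional is positive at all these centroids, so the origin is a convex combination of them. Spread each coefficient evenly over the points of its orthant. This gives $\ell\in\Delta_n$, supported in the box, with
$$
\sum_i\ell_ix_i=0,\qquad\|\ell\|^2\le\max_i\ell_i\le\frac{\psi^{2a^*}}{c_3\log n}.
$$
Assumption D gives $b_{j_k}(\ell)\le m\psi^{\tilde a_k}$. Therefore $e_{j_k}(\ell,\sqrt{\log n})=O(\tilde r_k)$ for all $k$.

Take $\alpha=1/n$ and $\eta=1$, so that $\tau_+=O(\sqrt{\log n})$. Proposition 4.4 and (3) give $\kappa_d(r,\tau_+)=O(1)$. By (11), $\mathbf E\boldsymbol D(v)^2\le2\sigma^2/n$. Thus (7) yields $\mathrm{MSE}_j=O(r_j^2+1/n)$. This is $O(r_j^2)$, because the tuple $(j,\dots,j)$ shows that $a_j\le1/2$.

*Necessity.* Suppose that some tuple has $V>1$, and put $r_j=n^{-a_j}$. We claim that for small $\delta>0$ and large $n$, no $\ell\in\Delta_n$ satisfies
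$$
e_{j_k}(\ell,1)\le n^{\delta-\tilde a_k},\qquad k=0,\dots,d. \tag{15}
$$
Assume (15). Then $\|\ell\|^2\le n^{2\delta-2a^*}$. If $p_t=0$, set $h_t=1$. Otherwise choose $k$ attaining $p_t$. Assumption D gives $\sum_i\ell_i|x_{it}|^{1/\gamma_{j_kt}}\le2n^{\delta-\tilde a_k}$. By Markov's inequality, the points with
$$
|x_{it}|>h_t:=\min\big\{1,(4mn^{\delta-\tilde a_k})^{\gamma_{j_kt}}\big\}
$$
have total weight at most $1/(2m)$.

The box $\prod_t[-h_t,h_t]$ therefore has weight at least $1/2$. Let $\Gamma=\sum_t\max_j\gamma_{jt}$. By Assumption C, applied to a larger box if necessary, it contains $O\big(n^{1-\sum_tp_t+\Gamma\delta}+\log n\big)$ design points. The Cauchy–Schwarz inequality now gives
$$
\tfrac14\le O\big(n^{1-V+(\Gamma+2)\delta}+n^{2\delta-2a^*}\log n\big),
$$
with constants that do not depend on $\ell$. For small $\delta$ the right side tends to zero, which proves the claim.

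Thus $\tilde\kappa_d(r,1)\ge n^\delta$. Take $\alpha=1/(2d+2)$, so that $\tau_-$ is a positive constant. Theorem 4.1, Proposition 4.4 and (3) give $\mathcal R(r)\ge cn^\delta$ for some $c>0$. Chebyshev's inequality gives $\mathrm{MSE}_j\ge\alpha R_j^2$. Hence $\max_jn^{2a_j}\mathrm{MSE}_j\ge\alpha c^2n^{2\delta}\ge n^\delta$ for large $n$. □

*Proof of Corollaries 5.2–5.5.* We evaluate (9) in each case.

For one class, $V_d(a)=a(2+\sum_t\gamma_{1t})$. This proves Corollary 5.2.

In Corollary 5.3 with $d=1$, a pair whose larger index is $j$ has value $a_j(2+1/\beta_j)$. For $d\ge2$, every tuple has value at most $2a_1+\max_ja_j/\beta_j$, and a tuple $(1,1,j,\dots,j)$ attains this value.

In Corollary 5.4, all exponents equal $a$. A tuple has value $a(2+q'/\beta)$, where $q'$ is the size of the union of its $d+1$ sets of coordinates. The largest possible $q'$ is $\min\{m,(d+1)q\}$.

For Corollary 5.5, let $m=d$ and index the classes by $j=0,\dots,d$. Take $\mathcal F_j=\mathcal H(\gamma_j)$, with $\gamma_{jt}=1$ for $t\le j$ and $\gamma_{jt}=0$ otherwise. Choose $a_0>\dots>a_d>0$. A tuple of any length has value at most $2a_0+a_1+\dots+a_d$. Equality holds exactly when it contains $0$ at least twice and each of $1,\dots,d$ at least once, which requires $d+2$ entries. Hence $V_d(a)<V_{d+1}(a)$, and we rescale $a$ so that $V_d(a)=1$.

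Finally, a Minkowski average has $\mathrm{MSE}_j=b_j(\ell)^2+\sigma^2\|\ell\|^2$ in every dimension. Assumption A gives the upper bound, and translation models with $M(x)=\{f(x)v\}$ give the lower bound. If Minkowski averages attained $a$ in $\mathbb R^d$, they would also attain it in $\mathbb R^{d+1}$, which is impossible. □

*Proof of Theorem 5.6.* Put $w_i=(h_n^2-x_i^2)^+$ and $\tau'=L\|w\|/2$. For every $\ell\in\Delta_n$,
$$
b_1(\ell)\ge\frac L2\sum_i\ell_ix_i^2\ge\frac L2\big(h_n^2-\ell^\top w\big)\ge\frac{Lh_n^2}2-\tau'\|\ell\|.
$$
All three inequalities are equalities for $\ell^*=w/\sum_iw_i$. For the first, use $\sum_i\ell_i^*x_i=0$ and Taylor's formula. Thus
$$
\min_{\ell\in\Delta_n}e_1(\ell,\tau')=e_1(\ell^*,\tau')=Lh_n^2/2.
$$
By the symmetry of the design, $\ell^*$ is the vector of local linear weights for the Epanechnikov kernel.

Since $h_n\to0$ and $nh_n\to\infty$, a Riemann sum gives $\|w\|^2\sim8nh_n^5/15$. Therefore
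$$
\tau'\sim\sigma\sqrt{2\log(1/\alpha_n)}\sim\tau_-\sim\tau_0.
$$
The lower bound follows from Theorem 4.1 and (3), and the upper bound from (2) and (3). □

## B Basic facts from convexity and testing

Facts (F1) and (F3) can be found in Rockafellar (1970, Sections 21, 22 and 37).

**(F1)** (Helly's theorem and Farkas' lemma.) Suppose that finitely many closed half-spaces in $\mathbb R^d$ have no common point. Then there are members $\{p:v_k^\top p\le t_k\}$, $k=0,\dots,d$, not necessarily distinct, and a probability vector $\lambda$ with $\sum_k\lambda_kv_k=0$ and $\sum_k\lambda_kt_k<0$.

**(F2)** (Neyman–Pearson lemma.) Let $\mathbf P$ and $\mathbf Q$ be Gaussian laws whose covariance is $\sigma^2$ times the identity and whose means are at distance $t$. Then $\mathbf P(E)\ge\Phi\big(\Phi^{-1}(\mathbf Q(E))-t/\sigma\big)$ for every event $E$.

**(F3)** (Minimax theorem.) Let $F(\ell,\mu)$ be continuous on a product of non-empty compact convex subsets of Euclidean spaces, convex in $\ell$ and concave in $\mu$. Then $\min_\ell\max_\mu F=\max_\mu\min_\ell F$.

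## References

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. *J. Econometrics 181*, 92–116.

Aswani, A. (2019). Statistics with set-valued functions: applications to inverse approximate optimization. *Math. Program. 174*, 225–251.

Beresteanu, A. and F. Molinari (2008). Asymptotic properties for a class of partially identified models. *Econometrica 76*, 763–814.

Bickel, P. J. and Y. Ritov (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist. 31*, 1033–1053.

Cai, T. T. and M. G. Low (2005). On adaptive estimation of linear functionals. *Ann. Statist. 33*, 2311–2343.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist. 22*, 238–270.

Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist. 21*, 196–216.

Hall, P. and H.-G. Müller (2003). Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation. *J. Amer. Statist. Assoc. 98*, 598–608.

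Juditsky, A. and A. Nemirovski (2020). Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Inf. Inference 9*. arXiv:1804.00355.

Kurisu, D., Y. Okamoto, and T. Otsu (2025). Random sets from the perspective of metric statistics. arXiv:2511.13440.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl. 35*, 454–466.

Li, Q., I. Molchanov, F. Molinari, and S. Peng (2021). Local regression smoothers with set-valued outcome data. *Internat. J. Approx. Reason. 128*, 129–150. The discussion here refers to the version of September 17, 2018.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton: Princeton University Press.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist. 13*, 689–705.

Stoye, J. (2020). A simple, short, but never-empty confidence interval for partially identified parameters. arXiv:2010.10484.

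Vitale, R. A. (1979). Approximation of convex set-valued functions. *J. Approx. Theory 26*, 301–316.
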